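# Spectral Efficiency of Convex-relaxation Decoders in Coded Massive MIMO

Claude

*Autonomous unpublished manuscript*

**Abstract.** On an iid real Gaussian MIMO channel without noise, the box-relaxation decoder recovers uncoded BPSK signals at up to two bits per receive antenna. We ask how far this limit moves when the transmitter uses a code and the receiver replaces the box by any channel-independent convex set containing the codewords. We prove that no binary linear code exceeds 3/2 nats (2.17 bits) per receive antenna, and that no binary code exceeds 2 nats (2.89 bits). The bounds hold at every code rate, even for decoding over the exact convex hull of the code. For M-PAM codes the optimum is $\log_2M+O(1)$ bits, so the uncoded box relaxation is optimal to first order as $M$ grows. For binary codes of positive rate, the two-nat bound extends to all channel-independent convex regularizers and persists under weak noise. The main tool is an inequality between the statistical dimension of a tangent cone and the area under the maximum-likelihood error curve of the code on the scalar Gaussian channel. Whether two bits is the exact binary optimum remains open.

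## I. Introduction

The box-relaxation optimization (BRO) decoder replaces a search over $\{\pm1\}^n$ by least squares over $[-1,1]^n$. Thrampoulidis, Xu and Hassibi [1] computed its symbol error rate with $n$ transmit and $m=\delta n$ receive antennas. At high SNR it is $Q(\sqrt{(\delta-1/2)\mathrm{SNR}})$, against $Q(\sqrt{\delta\,\mathrm{SNR}})$ for the matched-filter bound. The relaxation therefore costs half a receive antenna per transmitted bit. Beyond two bits per antenna it fails even without noise, although one noiseless antenna suffices for the maximum-likelihood (ML) decoder.

Practical systems use codes, and a code allows tighter relaxations than the box. One might hope that a good code with a tight relaxation makes the cost per information bit negligible. We show that it does not. For linear codes, the gain in bits per antenna is below 8.3%.

### A. Problem formulation

A word $x_0$ is drawn uniformly from a code $\mathcal C\subseteq\{\pm1\}^n$, and the receiver observes
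$$y=Ax_0+z\in\mathbb R^m .$$
As in [1], the entries of $A$ are iid $\mathcal N(0,1/n)$ and those of $z$ are iid $\mathcal N(0,\sigma^2)$. The variables $A,z,x_0$ are independent. The code is *linear* if it is a group under entrywise multiplication.

**Relaxation decoder.** Fix a closed convex set $\mathcal K\supseteq\mathcal C$ that does not depend on $A$, and solve
$$\min_{x\in\mathcal K}\|y-Ax\| .\tag{1}$$
Examples are the box, parity-check polytopes [5], and any linear or semidefinite outer approximation of $\operatorname{conv}\mathcal C$. We put no limit on complexity.

**Spectral efficiency.** Let $P_s$ be the probability that $x_0$ is the unique solution of (1) when $\sigma=0$. A value $\beta$ is *achievable* if some sequence of codes and relaxations has
$$m\to\infty,\qquad \log_2|\mathcal C|\ge\beta m,\qquad P_s\to1 .$$
The length $n$ may grow arbitrarily. Write $\beta^*$ for the supremum of the achievable values, and $\beta^*_{\rm lin}$ for the supremum over linear codes.

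**Statistical dimension.** Throughout, $g$ is a standard normal vector. The statistical dimension [9] of a closed convex cone $\mathcal T$ is
$$\Delta(\mathcal T)=\mathbb E\|\Pi_{\mathcal T}g\|^2=\mathbb E\max_{u\in\mathcal T}\big\{2\langle g,u\rangle-\|u\|^2\big\},\tag{2}$$
where $\Pi_{\mathcal T}$ is the Euclidean projection. Let $\Delta_{\mathcal K}(x)$ be the statistical dimension of the tangent cone $\overline{\operatorname{cone}}(\mathcal K-x)$. Noiseless recovery of $x$ has its phase transition at $m=\Delta_{\mathcal K}(x)$ [9]. For the box, $\Delta_{\mathcal K}(x)=n/2$.

### B. Contribution and related work

We prove that
$$2\le\beta^*_{\rm lin}\le\tfrac32\log_2e<2.17,\qquad 2\le\beta^*\le2\log_2e<2.89 .\tag{3}$$
The upper bounds are new. In geometric terms, the tangent cones of any 0/1 polytope with $N$ vertices have average statistical dimension at least $\frac12\ln N$, whatever the ambient dimension. Some condition on the alphabet is needed, since the tangent cones of a regular $N$-gon have statistical dimension below $3/2$.

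The lower bounds in (3) are the known threshold for the box [2], [3]. Its noisy behavior is analyzed in [1], [4]. Receivers that add code constraints to a convex detector appear in [6], [7].

Chandrasekaran, Recht, Parrilo and Willsky [8] showed that $O(\ln N)$ Gaussian measurements suffice for a vertex-transitive polytope with $N$ vertices. Our result is a converse of the same order for 0/1 polytopes. Celentano and Montanari [10] proved barriers for convex penalties when the signal is described by a scalar prior, a setting that does not cover codes. We know of no earlier converse that is uniform over codes, rates and relaxations.

The proofs draw on three earlier ideas.

- Guo, Shamai and Verdú [11] express entropy as the area under the MMSE curve.
- Zadik [12] expresses Gaussian width as an integral of the ML squared error, and compares that integral with the MMSE. Pathak and Zhivotovskiy [13] prove a related identity. Our integral has a different weight and controls a tangent cone.
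- In submodular optimization, projections are assembled by integrating the solutions of a parametric discrete problem [14]. We use this construction as a test vector when there is no submodular structure.

### C. Paper organization

Section II states the results for BPSK, and Section III treats M-PAM. Section IV proves the main technical result, Theorem IV.1, and derives the bounds from it. Section V lists open problems. The Appendix contains the arguments for linear codes, regularizers and noise.

## II. Relaxation Decoders for Coded BPSK Signals

### A. Antennas per information bit

**Theorem II.1 (Binary codes).** *Let $\mathcal C\subseteq\{\pm1\}^n$ be nonempty, and let $\mathcal K\supseteq\mathcal C$ be closed and convex.*

*(a) The average of $\Delta_{\mathcal K}(x)$ over $x\in\mathcal C$ is at least $\frac12\ln|\mathcal C|$. Moreover, for every $D\ge0$, at most $e^{2D}$ codewords have $\Delta_{\mathcal K}(x)\le D$.*

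*(b) If $\mathcal C$ is linear, every codeword has $\Delta_{\mathcal K}(x)\ge\frac23\ln|\mathcal C|$. If also $\mathcal K=\operatorname{conv}\mathcal C$, then $\Delta_{\mathcal K}(x)\le2\ln|\mathcal C|$.*

The proof is in Section IV. We add three remarks.

*1) Probability of success.* Above the bounds in (3), success is exponentially unlikely.

**Corollary II.1.** *Let $0<\epsilon\le1$. Suppose that $\ln|\mathcal C|\ge2(1+2\epsilon)m$, or that $\mathcal C$ is linear and $\ln|\mathcal C|\ge\frac32(1+\epsilon)m$. Then every relaxation has $P_s\le5e^{-\epsilon^2m/32}$. In particular, (3) holds.*

*2) The loss at high SNR.* With enough antennas and vanishing noise, the normalized error $\|\hat x-x_0\|^2/(n\sigma^2)$ of (1) concentrates near $\Delta/(m-\Delta)$, where $\Delta=\Delta_{\mathcal K}(x_0)$ [17]. So $\Delta/n$ plays the role of the $1/2$ in $\delta-1/2$. A linear code with $k$ information bits has $\Delta\ge0.462k$, while $k$ uncoded bits have $\Delta=0.5k$.

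*3) Scope.* The theorem concerns a single convex program whose constraint set is independent of the channel. It does not cover multi-stage or message-passing decoders. Nor does it cover semidefinite detectors that lift the objective using $A^TA$.

### B. Regularizers and noise

A receiver may also use a convex regularizer $f$, minimizing either $\|y-Ax\|^2+f(x)$, or $f(x)$ subject to $Ax=y$. At positive code rates the same obstruction appears.

**Theorem II.2 (Regularizers and noise).** *Fix $R\in(0,1]$ and $0<\delta<\frac12R\ln2$. There are $\eta,\sigma_0>0$, depending only on $R$ and $\delta$, with the following property.*

*For each $n$, let $\mathcal C\subseteq\{\pm1\}^n$ have at least $2^{Rn}$ words, and let $m\le\delta n$ and $0\le\sigma\le\sigma_0$. Let $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ be a deterministic convex function that is finite on $\mathcal C$. Then, with probability tending to one as $n\to\infty$, some $x\in\operatorname{conv}\mathcal C$ satisfies*
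$$Ax=y,\qquad f(x)\le f(x_0),\qquad\|x-x_0\|_1\ge\eta n .$$
*If the codes are linear and $f$ is constant on $\mathcal C$, it suffices that $\delta<\frac23R\ln2$.*

Thus a distant point scores at least as well as the transmitted word. When $f$ is the convex indicator of $\mathcal K$, that point is a minimizer of (1). The proof is in Appendix B.

### C. Comparison with capacity-achieving codes

Codes that are good on the scalar channel can be much worse here than uncoded transmission. For $x$ uniform on $\mathcal C$, put
$$v_s=\sqrt s\,x+g,\qquad \operatorname{mmse}(s)=\mathbb E\big\|x-\mathbb E[x\mid v_s]\big\|^2 .$$
This function is nonincreasing. For every finite $\mathcal C\subset\mathbb R^n$, the identities of [11] state, in nats, that
$$I(x;v_s)=\frac12\int_0^s\operatorname{mmse}(t)\,dt,\qquad\ln|\mathcal C|=\frac12\int_0^\infty\operatorname{mmse}(t)\,dt .\tag{4}$$
Let $\operatorname{mmse}_1$ be the same function for one uncoded BPSK symbol.

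**Proposition II.1.** *Suppose that $I(x;v_{s_0})/n$ tends to the BPSK capacity at SNR $s_0>0$ along a sequence of binary codes. Then, for any relaxations,*
$$\liminf_{n\to\infty}\tfrac1n\,\mathbb E\,\Delta_{\mathcal K}(x)\ge s_0\operatorname{mmse}_1(s_0).$$

*Proof.* The vector $u=\sqrt s\,(\mathbb E[x\mid v_s]-x)$ lies in the tangent cone at $x$. The estimation error is orthogonal to functions of $v_s$, so $\mathbb E\langle g,u\rangle=\mathbb E\|u\|^2=s\operatorname{mmse}(s)$. By (2), $\mathbb E\Delta_{\mathcal K}(x)\ge s\operatorname{mmse}(s)$ for all $s$.

The entrywise estimator $\tanh(\sqrt s\,v_s)$ shows that $n\operatorname{mmse}_1(s)-\operatorname{mmse}(s)\ge0$. By (4) and the hypothesis, this difference has integral $o(n)$ over $[0,s_0]$. It is therefore $o(n)$ along some sequence $s_n\to s_0$. ∎

At rate $1/2$, numerical evaluation gives $s_0\approx1.04$ and a lower bound of about $0.45n$ antennas. A receiver that ignores the code and uses the box needs $0.5n$. As the rate tends to zero, the lower bound becomes $(2-o(1))\ln|\mathcal C|$, which matches the upper bound in Theorem II.1(b).

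## III. Extension to M-PAM Constellations

### A. Setting

Let $M$ be even and $\mathcal A_M=\{\pm1,\pm3,\dots,\pm(M-1)\}$. Define $\beta^*_M$ as before, for codes $\mathcal C\subseteq\mathcal A_M^n$. The uncoded BRO has threshold $\delta=1-1/M$ [1], [9], which gives $\frac M{M-1}\log_2M$ bits per antenna. Put
$$L_M=\sum_{j=1}^{M-1}\frac1{2j-1}.$$
Then $L_2=1$, and convexity of $1/t$ gives $2L_M\le2+\ln(M-1)$.

### B. Spectral efficiency

**Theorem III.1 (M-PAM codes).** *Let $\mathcal C\subseteq\mathcal A_M^n$ be nonempty, and let $\mathcal K\supseteq\mathcal C$ be closed and convex. The average of $\Delta_{\mathcal K}(x)$ over $\mathcal C$ is at least $\ln|\mathcal C|/(2L_M)$. For every $D\geq 0$, at most $e^{2L_MD}$ codewords have $\Delta_{\mathcal K}(x)\le D$. Consequently,*
$$\frac M{M-1}\log_2M\le\beta^*_M\le2L_M\log_2e<\log_2(M-1)+2.89 .$$

For every $M$, coding and tighter relaxations together gain fewer than three bits per antenna over the uncoded BRO.

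## IV. Proof of the Main Results

### A. Main technical result

Let $x\in\mathcal B\subseteq\mathcal A_M^n$. Send $x$ over the scalar channel $v_s=\sqrt s\,x+g$. Let $\hat x_s$ minimize $\|v_s-\sqrt s\,c\|$ over $c\in\mathcal B$, with a fixed rule for ties. Define the *error area*
$$J(x;\mathcal B)=\frac14\int_0^\infty\mathbb E\|\hat x_s-x\|^2\,ds .\tag{5}$$
For BPSK, this is the expected number of ML bit errors, integrated over the SNR.

**Theorem IV.1 (Area inequality).** *The following hold.*

*(a) $\Delta(\operatorname{cone}(\mathcal B-x))\ge J(x;\mathcal B)/L_M$.*

*(b) If $x\in\mathcal B'\subseteq\mathcal B$, then $J(x;\mathcal B')\le J(x;\mathcal B)$.*

*(c) The average of $J(x;\mathcal B)$ over $x\in\mathcal B$ is at least $\frac12\ln|\mathcal B|$.*

*(d) If $\mathcal B$ is a binary linear code, then $J(x;\mathcal B)\ge\frac23\ln|\mathcal B|$ for every $x\in\mathcal B$.*

For uncoded BPSK, $J=n\int_0^\infty Q(\sqrt s)\,ds=n/2$, so (a) is an equality. The $1/2$ in the formula of [1] is thus the area under the matched-filter error curve.

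### B. Proof of Theorems II.1 and III.1

The tangent cone of $\mathcal K$ at $x$ contains $\operatorname{cone}(\mathcal B-x)$ whenever $x\in\mathcal B\subseteq\mathcal C$. By parts (a) and (c), every nonempty $\mathcal B\subseteq\mathcal C$ therefore satisfies
$$\frac1{|\mathcal B|}\sum_{x\in\mathcal B}\Delta_{\mathcal K}(x)\ge\frac{\ln|\mathcal B|}{2L_M}.$$
Taking $\mathcal B=\mathcal C$ gives the bounds on averages. Taking $\mathcal B=\{x\in\mathcal C:\Delta_{\mathcal K}(x)\le D\}$ gives the counting bounds. Parts (a) and (d) give the lower bound for linear codes.

For the upper bound, note that the normal cones at the vertices of $\operatorname{conv}\mathcal C$ tile $\mathbb R^n$. For a linear code they are congruent, so each such cone $N$ has Gaussian measure $\gamma(N)=1/|\mathcal C|$. Talagrand's inequality [16] states that $W_2^2(\nu,\gamma)\le2D_{\rm KL}(\nu\|\gamma)$. Applying it to $\nu=\gamma(\cdot\mid N)$ gives
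$$\Delta_{\mathcal K}(x)=\mathbb E\operatorname{dist}(g,N)^2\le2\ln|\mathcal C| .$$

To pass to probabilities we use [9, Thms. 6.1 and 7.1]. For a closed convex cone $\mathcal T$ and an iid centered Gaussian matrix $A$ with $m$ rows, they imply
$$\Delta(\mathcal T)\ge D>m\quad\Longrightarrow\quad\mathbb P\big(\mathcal T\cap\ker A=\{0\}\big)\le4e^{-(D-m)^2/(16D)}.\tag{6}$$

Success with any $\mathcal K$ implies success with $\operatorname{conv}\mathcal C$, so we may take $\mathcal K=\operatorname{conv}\mathcal C$. Success then means that the tangent cone meets $\ker A$ only at zero. Set $D=(1+\epsilon)m$, with $0<\epsilon\le1$.

If $\ln|\mathcal C|\ge2L_M(1+2\epsilon)m$, at most a fraction $e^{-2\epsilon m}$ of the codewords have $\Delta_{\mathcal K}(x)<D$. In the linear case of Corollary II.1, none do. By (6), each remaining codeword is recovered with probability at most $4e^{-\epsilon^2m/32}$. This proves Corollary II.1 and the upper bound on $\beta^*_M$. ∎

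### C. Proof of Theorem IV.1

*1) Strategy.* By (2), it suffices to find a vector in the cone that is well correlated with $g$. Different parts of a code can become decodable at very different SNRs, so we use all SNRs at once. We keep $g$ fixed and integrate the ML error vector over the signal amplitude. Integrality of the errors then controls the norm of the integral.

*2) The ML error path.* Write $r=\sqrt s$ and $\mathcal E=(\mathcal B-x)/2$. The set $\mathcal E$ contains $0$, and its vectors have integer entries of modulus at most $M-1$. For $c=x+2e$,
$$\|v_s-rc\|^2=\|g\|^2-4r\big(\langle g,e\rangle-r\|e\|^2\big).$$
Hence, for $r>0$, the vector $e_r=(\hat x_{r^2}-x)/2$ attains the maximum in
$$h(r)=\max_{e\in\mathcal E}\big\{\langle g,e\rangle-r\|e\|^2\big\}.$$
The function $h$ is piecewise linear and vanishes for large $r$. Its derivative is $-\|e_r\|^2$ except at finitely many points. Therefore
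$$h(r)=\int_r^\infty\|e_t\|^2dt,\qquad Y:=2\int_0^\infty r\|e_r\|^2dr=2\int_0^\infty h(r)\,dr .\tag{7}$$
By (5), $J(x;\mathcal B)=\mathbb EY$. Since $h$ increases with $\mathcal B$, part (b) follows.

*3) The test vector.* Put $u=\int_0^\infty e_r\,dr$, which lies in $\operatorname{cone}(\mathcal B-x)$. Since $\langle g,e_r\rangle=h(r)+r\|e_r\|^2$, (7) gives $\langle g,u\rangle=Y$.

**Lemma IV.1.** *If $a:[0,\infty)\to\{0,1,\dots,M-1\}$ is measurable with bounded support, then*
$$\Big(\int_0^\infty a(r)\,dr\Big)^2\le2L_M\int_0^\infty r\,a(r)^2dr .$$

*Proof.* Let $r_j$ be the Lebesgue measure of $\{a\ge j\}$. Among sets of that measure, $[0,r_j]$ minimizes the integral of $r$. Since $a^2=\sum_j(2j-1)\mathbf 1_{\{a\ge j\}}$, we get
$$2\int r\,a^2\,dr\ge\sum_{j=1}^{M-1}(2j-1)r_j^2 .$$
Also $\int a=\sum_jr_j$. The Cauchy–Schwarz inequality finishes the proof. ∎

Apply the lemma to the modulus of each coordinate of $e_r$, and sum over coordinates. This gives $\|u\|^2\le L_MY$. The vector $u/L_M$ therefore has value at least $Y/L_M$ in the maximization (2). Taking expectations proves (a).

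*4) Completing the proof.* For $x$ uniform on $\mathcal B$, the ML decision is an estimator of $x$ from $v_s$. Its mean squared error is at least the MMSE of $\mathcal B$. By (4),
$$\mathbb E\,J(x;\mathcal B)\ge\frac14\int_0^\infty\operatorname{mmse}(s)\,ds=\frac12\ln|\mathcal B| .$$
This is (c). Part (d) is proved in Appendix A. ∎

## V. Discussion and Future Work

The cost of half an antenna per bit is largely a cost of convexity. In the model studied here, every relaxation of every binary linear code pays at least $0.462$ antennas per bit.

We have not determined the exact optimum, and we conjecture that $\beta^*=\beta^*_{\rm lin}=2$. By Theorem IV.1, this would follow if the average error area of every binary code were at least $\frac12\log_2|\mathcal C|$. Equivalently, no code should have a smaller area than uncoded BPSK under its curve of ML code-bit error rate against $E_b/N_0$, on a linear scale.

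It is also open whether a channel-dependent convex program, or a bounded number of successive convex programs, obeys a similar ceiling.

## Appendix

### A. Proof of Theorem IV.1(d)

Let $\mathcal B$ be linear, and write $\hat x(v)=\arg\max_{c\in\mathcal B}\langle v,c\rangle$. For almost every $v$, this map commutes with entrywise multiplication by codewords. Hence the bit error probability
$$p_i(s)=\mathbb P\big(\hat x_i(\sqrt s\,x+g)\ne x_i\big)$$
does not depend on $x$, and $J(x;\mathcal B)=\sum_i\int_0^\infty p_i(s)\,ds$.

Let $\mu_i(s)$ be the MMSE of $x_i$ given $v_s$, for $x$ uniform on $\mathcal B$. By (4), it suffices to prove that
$$\int_0^\infty\mu_i(s)\,ds\le3\int_0^\infty p_i(s)\,ds .\tag{8}$$
Both sides vanish if coordinate $i$ is constant on $\mathcal B$. Otherwise $p_i$ is continuous, $p_i(0)=1/2$, and $p_i(s)\to0$ as $s\to\infty$. We fix such a coordinate and write $p,\mu$ for $p_i,\mu_i$.

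*1) Smoothing the ML decision.* For $\rho=\cos\theta\in(0,1)$ with $0<\theta<\pi/2$, and $t=Q^{-1}(P)$, define
$$\Gamma_\rho(P)=\mathbb E\big[\operatorname{sign}(t+Z)\operatorname{sign}(t+Z')\big],$$
where $Z,Z'$ are standard normal with correlation $\rho$.

Borell's theorem [15] states the following. If $\phi:\mathbb R^n\to\{\pm1\}$ has $\mathbb P(\phi(g)=-1)=P$, and $g_1,g_2$ are $\rho$-correlated standard normal vectors, then $\mathbb E\,\phi(g_1)\phi(g_2)\le\Gamma_\rho(P)$.

**Lemma A.1.** *If $p(s)=P\in(0,1/2)$ and $\rho\in(0,1)$, then*
$$\mu(s/\rho)\le1-\frac{(1-2P)^2}{\Gamma_\rho(P)} .$$

*Proof.* Given $v=v_{s/\rho}$ and an independent standard normal vector $g'$, set
$$\psi(v)=\mathbb E_{g'}\,\hat x_i\big(\sqrt\rho\,v+\sqrt{1-\rho}\,g'\big).$$
The argument of $\hat x_i$ is an observation at SNR $s$, so $\mathbb E[x_i\psi]=1-2P$.

Conditionally on $x$, the second moment of $\psi$ equals $\mathbb E\,\phi(g_1)\phi(g_2)$ for $\phi(g)=x_i\hat x_i(\sqrt s\,x+g)$. Thus $\mathbb E\psi^2\le\Gamma_\rho(P)$. The estimator $(1-2P)\psi/\Gamma_\rho(P)$ then has at most the stated error. ∎

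*2) Choosing the correlation.* Let
$$\rho(P)=\begin{cases}0.93,&0<P\le0.04,\\0.90,&0.04<P\le0.12,\\0.87,&0.12<P<0.5,\end{cases}\qquad U(P)=3\int_0^P\rho(q)\,dq .$$

**Lemma A.2.** *For $0<P<1/2$, we have $(1-U(P))\,\Gamma_{\rho(P)}(P)\le(1-2P)^2$.*

*Proof.* The derivative of $\Gamma_\rho(P)$ in $\rho$ is four times the bivariate normal density at $(t,t)$. Integrating from $\rho$ to $1$ and applying Jensen's inequality gives
$$\Gamma_\rho(P)=1-\frac2\pi\int_0^\theta e^{-t^2/(1+\cos\alpha)}d\alpha\le1-\frac{2\theta}\pi\exp\Big(-\frac{t^2\tan(\theta/2)}\theta\Big).\tag{9}$$
Moreover $\partial_P\Gamma_\rho=-4+8Q(t\tan(\theta/2))$ increases with $P$. So $\Gamma_\rho$ is convex in $P$, and $\Gamma_\rho(0)=1$.

We use the nodes $P=0,\ 0.04,\ 0.12,\ 0.23,\ 0.5$. At these nodes, $1-U$ equals
$$1,\quad 0.8884,\quad 0.6724,\quad 0.3853,\quad -0.3194 .$$
At the last four, $t^2$ is at most $3.065,\ 1.381,\ 0.546,\ 0$. On each interval $[P_0,P_1]$ below, (9) gives the listed bounds $\Gamma_\rho(P_j)\le G_j$.

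| $[P_0,P_1]$ | $\rho$ | $G_0$ | $G_1$ | $10^4B_0\ge$ | $10^4B_1\ge$ | $10^4B_2\ge$ |
|---|---|---|---|---|---|---|
| $[0,\,0.04]$ | 0.93 | 1 | 0.950 | 0 | 8 | 24 |
| $[0.04,\,0.12]$ | 0.90 | 0.940 | 0.858 | 113 | 20 | 6 |
| $[0.12,\,0.23]$ | 0.87 | 0.839 | 0.752 | 134 | −41 | 18 |
| $[0.23,\,0.5]$ | 0.87 | 0.752 | 0.672 | 18 | −94 | 2146 |

With $b_j=1-2P_j$ and $\nu_j=1-U(P_j)$, the last three columns refer to
$$B_0=b_0^2-\nu_0G_0,\qquad B_1=b_0b_1-\tfrac12(\nu_0G_1+\nu_1G_0),\qquad B_2=b_1^2-\nu_1G_1 .$$

The lemma is trivial where $U\ge1$. Elsewhere, write $P=(1-\tau)P_0+\tau P_1$ and bound $\Gamma_\rho$ by its chord. This gives
$$(1-2P)^2-(1-U(P))\Gamma_\rho(P)\ge B_0(1-\tau)^2+2B_1\tau(1-\tau)+B_2\tau^2 .$$
In the first two rows, all three coefficients are nonnegative. In the last two rows, the quadratic form is nonnegative because $41^2<134\cdot18$ and $94^2<18\cdot2146$. ∎

*3) Integration.* For $0<P<1/2$, let $S(P)$ be the smallest $s$ with $p(s)=P$. Then $p>P$ on $[0,S(P))$, so
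$$\int_0^{1/2}S(P)\,dP\le\int_0^\infty p(s)\,ds .$$

The two lemmas give $\mu(S(P)/\rho(P))\le U(P)$. Since $\mu$ is nonincreasing, the set $\{s:\mu(s)>U(P)\}$ has length at most $S(P)/\rho(P)$. Finally, $\mu\le1<U(1/2)$ and $U'=3\rho$. Therefore
$$\int_0^\infty\mu(s)\,ds=\int_0^{1/2}\big|\{s:\mu(s)>U(P)\}\big|\,U'(P)\,dP\le3\int_0^{1/2}S(P)\,dP .$$
This proves (8). ∎

### B. Proof of Theorem II.2

*1) Ordered codes.* With a regularizer, we can only use competitors whose penalty is no larger than that of the transmitted word. The next lemma shows that the lower bound on the area loses only $o(n)$.

**Lemma A.3.** *For every $\epsilon>0$ there is $n_0$ such that, for $n\ge n_0$ and any distinct $c_1,\dots,c_N\in\{\pm1\}^n$,*
$$\frac1N\sum_{j=1}^NJ\big(c_j;\{c_1,\dots,c_j\}\big)\ge\frac12\ln N-\epsilon n .$$

*Proof.* Let $K$ be uniform on $\{1,\dots,N\}$ and let $x=c_K$. Define $e_r$ and $h$ as in Section IV-C, with $\mathcal B=\{c_1,\dots,c_K\}$. The function $\operatorname{mmse}$ refers to the whole code. Fix $a\in(0,1)$ and $b>2$. For $s\in(0,b]$, put $r'=\sqrt s$, $r=\sqrt{s+a}$ and $v=rx+g$.

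*A nearly optimal word.* Divide $[-\|v\|_1,\|v\|_1]$ into $n$ equal intervals. Let $\Theta$ be the index of the interval containing $\max_{j\le K}\langle v,c_j\rangle$. Let $\tilde x$ be the first codeword whose inner product with $v$ is at least the left endpoint of that interval. Then $\tilde x$ is a function of $(v,\Theta)$, and its index is at most $K$.

For binary words, $\langle g,e\rangle-r\|e\|^2=\langle v,e\rangle$. So $\tilde e=(\tilde x-x)/2$ satisfies $\langle v,\tilde e\rangle\ge h(r)-\|v\|_1/n$. Optimality of $e_{r'}$ at $r'$ gives
$$\langle v,e_{r'}\rangle+(r-r')\|e_{r'}\|^2\ge\langle v,\tilde e\rangle+(r-r')\|\tilde e\|^2 .$$
Since $\langle v,e_{r'}\rangle\le h(r)$ and $\mathbb E\|v\|_1\le(r+1)n$, we obtain
$$\mathbb E\|e_{r'}\|^2\ge\mathbb E\|\tilde e\|^2-\frac{r+1}{r-r'} .\tag{10}$$

*The value of the side information.* Take a further observation $v'=\sqrt a\,x+g'$ with independent noise. The pair $(v,v')$ is equivalent to one observation at SNR $s+2a$. By (4) and the chain rule,
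$$\frac a2\operatorname{mmse}(s+2a)\le I(x;v'\mid v)\le\ln n+I(x;v'\mid v,\Theta)\le\ln n+\frac a2\,\mathbb E\|x-\tilde x\|^2 .$$
The last step bounds the mutual information by the relative entropy with respect to $\mathcal N(\sqrt a\,\tilde x,I)$.

Combining this with (10) gives
$$4\,\mathbb E\|e_{\sqrt s}\|^2\ge\operatorname{mmse}(s+2a)-O(\ln n),$$
where the implied constant depends only on $a$ and $b$.

*Integration.* The zero estimator and entrywise sign decisions show that $\operatorname{mmse}(s)\le n\min\{1,4Q(\sqrt s)\}$. Integrate the last display over $(0,b]$ and use (4). Four times the average in the lemma is then at least
$$2\ln N-2an-4n\int_b^\infty Q(\sqrt s)\,ds-O(\ln n).$$
Choose $a$ small and $b$ large. ∎

*2) From area to a distant solution.*

**Lemma A.4.** *For $\delta,\epsilon>0$ there are $\eta,\sigma_0>0$ with the following property. Let $x_0\in\mathcal B\subseteq\{\pm1\}^n$ be fixed, with $J(x_0;\mathcal B)\ge(\delta+\epsilon)n$. Let $m\le\delta n$ and $0\le\sigma\le\sigma_0$. Then some $x\in\operatorname{conv}\mathcal B$ has $Ax=y$ and $\|x-x_0\|_1\ge\eta n$, with probability tending to one uniformly in these choices.*

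*Proof.* After changing the signs of columns, we may assume $x_0=-\mathbf 1$. Then $\mathcal E=(\mathcal B-x_0)/2\subseteq\{0,1\}^n$. Write $z=\sigma\sqrt n\,a_0$, where $a_0$ is independent of $A$ and distributed as one of its columns. Define the closed convex cone
$$\mathcal T=\{0\}\cup\big\{t\,(w,\sigma\sqrt n/2):\ t>0,\ w\in\operatorname{conv}\mathcal E,\ \mathbf 1^Tw\ge\eta n\big\}\subset\mathbb R^{n+1}.$$
A nonzero vector of $\mathcal T$ in the kernel of $[A,\,-a_0]$ yields the required point $x=x_0+2w$. By (6), it suffices to show that $\Delta(\mathcal T)\ge(\delta+\epsilon/4)n$.

Truncate the construction of Section IV-C at a level $\ell>0$:
$$u=\int_0^\ell e_r\,dr,\qquad Y_\ell=2\int_0^\ell r\|e_r\|^2dr .$$
Then $u/\ell\in\operatorname{conv}\mathcal E$. By (7), $\langle g,u\rangle\ge Y_\ell$, and by Lemma IV.1, $\|u\|^2\le Y_\ell$. Since $h(r)\le\sum_i(g_i-r)_+$, we also have
$$Y-Y_\ell=2\ell h(\ell)+2\int_\ell^\infty h(r)\,dr\le\sum_ig_i^2\,\mathbf 1_{\{g_i>\ell\}} .$$

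If $\mathbf 1^Tu\ge\eta\ell n$, use the test vector $(u,\ell\sigma\sqrt n/2)\in\mathcal T$ in (2). Otherwise use $0$, and note that in this case $Y_\ell\le2\ell\,\mathbf 1^Tu\le2\ell^2\eta n$. The last Gaussian coordinate is independent of this choice and has mean zero. Hence
$$\frac{\Delta(\mathcal T)}n\ge\delta+\epsilon-\mathbb E\big[g_1^2\mathbf 1_{\{g_1>\ell\}}\big]-2\ell^2\eta-\frac{\ell^2\sigma^2}4 .$$
Choose $\ell$, and then $\eta$ and $\sigma_0$, so that each subtracted term is at most $\epsilon/4$. ∎

*3) Completing the proof.* Choose $\epsilon>0$ with $\delta+3\epsilon\le\frac12R\ln2$. Order $\mathcal C$ by nondecreasing values of $f$, and let $\mathcal C_{\le x}$ consist of $x$ and the words before it. Put
$$\mathcal D=\{x\in\mathcal C:\ J(x;\mathcal C_{\le x})<(\delta+\epsilon)n\}.$$

If $\mathcal D$ is nonempty, apply Lemma A.3 to it, with the inherited order. By Theorem IV.1(b), this gives $\frac12\ln|\mathcal D|\le(\delta+2\epsilon)n$ for large $n$. Therefore $\mathbb P(x_0\in\mathcal D)\le e^{-2\epsilon n}$.

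For $x_0\notin\mathcal D$, apply Lemma A.4 with $\mathcal B=\mathcal C_{\le x_0}$. By convexity, the resulting point satisfies $f(x)\le f(x_0)$.

If $\mathcal C$ is linear and $f$ is constant on $\mathcal C$, apply Lemma A.4 directly with $\mathcal B=\mathcal C$. Its hypothesis holds with $\epsilon=\frac23R\ln2-\delta$, by Theorem IV.1(d). ∎
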